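# Sharp feasibility conditions for the quadratically smoothed lower order penalty function

Claude

*Autonomous unpublished manuscript*

**Abstract** We study when the global minimizers of the modified penalty function of order $k\in(0,1)$ of Bai and Luo are feasible. For continuous data on a compact set, they are strictly feasible for each smoothing parameter and all large penalty parameters if and only if the optimal value equals the infimum over the strictly feasible points. If the optimal value changes by $O(|t|^k)$ when the constraints are shifted by $t$, then one penalty parameter serves for all small smoothing parameters, and we obtain a sharp bound for it. Without any regularity assumption, this holds for every common right-hand side of the constraints that gives a feasible problem, outside a set of $k$-dimensional Hausdorff measure zero. This size cannot be reduced, even for $C^r$ data in $n>r$ variables.

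**Keywords** modified penalty function, smoothing approximation, lower order penalty function, feasibility threshold, Hausdorff measure

**2010 Mathematics Subject Classification** 90C30, 90C31

## 0 Introduction

We are concerned with the global minimization problem

$$
\begin{aligned}
[P]\quad \min\quad & f(x),\\
\text{s.t.}\quad & g_i(x)\leqslant 0,\quad i=1,\ldots,m,\\
& x\in X,
\end{aligned}
$$

where $X\subset\mathbb R^n$ is compact and $f,g_i$ are continuous on $X$. A feasible problem on $\mathbb R^n$ with a coercive objective takes this form with $X$ a large box.

Fix $k\in(0,1)$. The lower order penalty function of $[P]$ is

$$\varphi_q(x)=f(x)+q\sum_{i=1}^m(\max\{0,g_i(x)\})^k. \tag{0.1}$$

Its exactness has been studied through second-order conditions in [14] and through calmness in [2]; see [3] for $k=1$. Smooth approximations are treated in [8, 15] for $k=1$ and in [6, 7, 14] for $k<1$.

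Bai and Luo [1] introduced the following approximation. For $q,\varepsilon>0$ put

$$\kappa=\Big(\frac k2\Big)^k,\qquad \delta=\Big(\frac{\varepsilon}{qm}\Big)^{1/k},\qquad \eta=\frac{\kappa\varepsilon}{m}=\kappa q\delta^k. \tag{0.2}$$

Their modified penalty function, given by (1.4) and (1.5) of [1], can be written as

$$
\varphi_{q,\varepsilon}(x)=f(x)+\eta\sum_{i=1}^m\theta\Big(\frac{g_i(x)}{\delta}\Big),\qquad
\theta(t)=\begin{cases}0,& t\leqslant-1;\\ (1+t)^2,& -1\leqslant t\leqslant0;\\ (1+2t/k)^k,& t\geqslant0.\end{cases} \tag{0.3}
$$

Their other function form is (0.3) with $\varepsilon$ replaced by $\varepsilon/\kappa$.

The main result of [1], Theorem 1.2 there, says that for each $\varepsilon$ and all large $q$, the global minimizers of $\varphi_{q,\varepsilon}$ are feasible and optimal to within $\kappa\varepsilon$. It assumes $C^2$ data, finitely many global minimizers, and density of the strictly feasible points in the feasible set. Its proof also uses the second-order sufficient condition at every global minimizer. The threshold for $q$ depends on $\varepsilon$ in an unspecified way.

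The closest feasibility results known to us concern smoothings of the $l_1$ penalty. In [12] the threshold depends on the width of the smoothing zone. Feasibility with a bounded penalty parameter is obtained in [5] under the Mangasarian–Fromovitz condition, or under convexity and Slater's condition. Convex problems with linear constraints are treated in [11].

In this paper we strengthen the theorem of [1] in three ways.

1. For continuous data, we replace its hypotheses by one weaker condition, which is necessary and sufficient for strict feasibility. The error then tends to zero as $q\to\infty$ with $\varepsilon$ fixed (Theorem 1.1 and Corollary 1.1). For $C^2$ data whose constraints have null zero sets, and solutions interior to $X$, the condition is also necessary for plain feasibility, for almost every linear perturbation of $f$ (Theorem 1.2).
2. Under a two-sided Hölder condition on the optimal value, we give a threshold that is independent of small $\varepsilon$. It is best possible for every $m$ and $k$ (Theorem 1.3).
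3. For arbitrary continuous data, such a threshold exists for the constraints $g_i\leqslant b$ at every feasible level $b$ outside a set of $k$-dimensional Hausdorff measure zero. At almost every level the error is $O(\varepsilon^{1/k})$ for fixed large $q$ (Theorem 1.4). The size of the exceptional set is sharp (Theorem 1.5).

The use of monotonicity to obtain calmness at almost every level goes back to Clarke [4]. The measure estimates we need are classical [9, 10], and our smooth counterexamples adapt the Whitney-type construction of functions with many critical values [13, 16]. We include the proofs.

Section 1 contains the results and their proofs. Section 2 gives an algorithm with a certified stopping rule and two examples.

## 1 Smoothing approximation and feasibility

Let $g(x)=\max_i g_i(x)$ and

$$S=\{x\in X\mid g(x)\leqslant0\},\qquad S^\circ=\{x\in X\mid g(x)<0\}.$$

**Assumption 1** $X$ is compact, $f,g_1,\ldots,g_m$ are continuous on $X$, and $S\neq\emptyset$.

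This assumption is in force throughout. With $\inf\emptyset=+\infty$, define

$$v(t)=\inf\{f(x)\mid x\in X,\ g(x)\leqslant t\},\qquad f^*=v(0),\qquad f^\circ=\inf_{S^\circ}f=\lim_{t\downarrow0}v(-t).$$

The function $v$ is nonincreasing. By compactness, the infimum is attained and $v$ is right-continuous wherever $v$ is finite.

The modified penalty problem is

$$[SP]\quad \min_{x\in X}\varphi_{q,\varepsilon}(x).$$

We write $G[P]$ and $G[SP]$ for the sets of global minimizers; the latter depends on $q$ and $\varepsilon$. By (0.2),

$$\eta\,\theta(u/\delta)=q\,(u+k\delta/2)^k\qquad\text{for }u\geqslant0. \tag{1.1}$$

Since $u\mapsto u^k$ is subadditive and $0\leqslant\theta\leqslant1$ on $(-\infty,0]$, we recover the estimate of [1, Proposition 1.1]:

$$0\leqslant\varphi_{q,\varepsilon}(x)-\varphi_q(x)\leqslant\kappa\varepsilon. \tag{1.2}$$

**Proposition 1.1** *Let $x\in G[SP]$. Then $\varphi_{q,\varepsilon}(x)\leqslant\min\{v(-\delta),\,f^*+\kappa\varepsilon\}$. If also $x\in S$, then*

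$$0\leqslant f(x)-f^*\leqslant\min\{v(-\delta)-f^*,\ \kappa\varepsilon\}. \tag{1.3}$$

*Moreover, for $0\leqslant\gamma<1$,*

$$x\in S\ \text{ and }\ \varphi_{q,\varepsilon}(x)\leqslant f^*+\gamma\eta\quad\Longrightarrow\quad g(x)\leqslant-(1-\sqrt\gamma)\,\delta. \tag{1.4}$$

**Proof** The penalty term vanishes where $g\leqslant-\delta$, and it is at most $\kappa\varepsilon$ on $S$. This gives the first inequality. On $S$ we have $f^*\leqslant f\leqslant\varphi_{q,\varepsilon}$, which gives (1.3). The hypothesis of (1.4) implies $\theta(g(x)/\delta)\leqslant\gamma$, and the conclusion follows from (0.3). $\square$

We first keep $\varepsilon$ fixed. For $x\in S\setminus\operatorname{cl}(S^\circ)$ let

$$\nu(x)=\liminf_{y\to x,\ y\in X,\ t\downarrow0}\ \sum_{i=1}^m\theta\Big(\frac{g_i(y)}{t}\Big),$$

where $y=x$ is allowed. We have $g\geqslant0$ near $x$ and $g(x)=0$, so $1\leqslant\nu(x)\leqslant m$. With $\sup\emptyset=0$, put

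$$\varepsilon_c=\frac m\kappa\,\sup_{x\in S\setminus\operatorname{cl}(S^\circ)}\frac{\max\{0,f^\circ-f(x)\}}{\nu(x)}.$$

**Theorem 1.1** *Suppose that $S^\circ\neq\emptyset$. Then*

$$f^\circ-f^*\leqslant\kappa\varepsilon_c\leqslant m(f^\circ-f^*), \tag{1.5}$$

*and the following statements hold.*

*(i) If $\varepsilon>\varepsilon_c$, then $G[SP]\subset S^\circ$ for all sufficiently large $q$.*

*(ii) If $0<\varepsilon<\varepsilon_c$, then $G[SP]\cap S^\circ=\emptyset$ for some arbitrarily large values of $q$.*

**Proof** The upper bound in (1.5) follows from $\nu\geqslant1$. If $f^\circ>f^*$, a point of $G[P]$ lies outside $\operatorname{cl}(S^\circ)$, and $\nu\leqslant m$ gives the lower bound.

(i) Suppose that $q_j\to\infty$ and that $x_j\notin S^\circ$ minimizes $\varphi_{q_j,\varepsilon}$. Then $\delta_j\to0$, while $\eta$ is fixed. We may assume that $x_j\to x$. By Proposition 1.1,

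$$f(x_j)+\eta\sum_{i=1}^m\theta\Big(\frac{g_i(x_j)}{\delta_j}\Big)\leqslant v(-\delta_j)\longrightarrow f^\circ<+\infty. \tag{1.6}$$

The sums are therefore bounded. Since $\theta(t)\to\infty$ as $t\to\infty$, we get $x\in S$.

Each sum is at least $1$, because $g(x_j)\geqslant0$. Hence $f(x)\leqslant f^\circ-\eta$, and so $x\notin\operatorname{cl}(S^\circ)$. Now (1.6) gives $f(x)+\eta\nu(x)\leqslant f^\circ$. This means $\varepsilon\leqslant\varepsilon_c$, a contradiction.

(ii) There is $x\in S\setminus\operatorname{cl}(S^\circ)$ with $f(x)+\eta\nu(x)<f^\circ$. Take $y_j\to x$ and $t_j\downarrow0$ realizing $\nu(x)$, and put $q_j=\varepsilon/(mt_j^k)$. Then $q_j\to\infty$ and $\varphi_{q_j,\varepsilon}(y_j)<f^\circ$ for large $j$. On $S^\circ$, however, $\varphi_{q_j,\varepsilon}\geqslant f^\circ$. $\square$

**Corollary 1.1** *The following statements are equivalent.*

*(a) $f^\circ=f^*$, that is, at least one point of $G[P]$ lies in $\operatorname{cl}(S^\circ)$.*

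*(b) For every $\varepsilon>0$, we have $G[SP]\subset S^\circ$ for all sufficiently large $q$.*

*In this case the error bound (1.3) tends to zero as $q\to\infty$ with $\varepsilon$ fixed. If $G[P]\cap S^\circ\neq\emptyset$, then for every $\varepsilon>0$ and all large $q$,*

$$G[SP]=\{x\in G[P]\mid g(x)\leqslant-\delta\}.$$

**Proof** Each of (a) and (b) implies $S^\circ\neq\emptyset$, and by Theorem 1.1 each is then equivalent to $\varepsilon_c=0$. Under (a), $v(-\delta)\to f^*$ as $q\to\infty$.

If $G[P]\cap S^\circ\neq\emptyset$, then for large $q$ we have $v(-\delta)=f^*$ and $G[SP]\subset S$. The optimal value of $[SP]$ is then $f^*$. It is attained exactly at the points of $G[P]$ where the penalty term vanishes. $\square$

Corollary 1.1 contains Theorems 1.1 and 1.2 of [1]. The next result shows that, for typical smooth problems, condition (a) cannot be weakened by asking only for feasibility.

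**Theorem 1.2** *Suppose that $f,g_i\in C^2(\mathbb R^n)$ and that each set $\{g_i=0\}$ has Lebesgue measure zero. For almost every $a\in\mathbb R^n$, the problem with objective $f(x)+a^Tx$ has the following property. If $G[P]\subset\operatorname{int}(X)$ and $f^\circ>f^*$, then $G[SP]\cap S=\emptyset$ for all sufficiently small rational $\varepsilon>0$ and all rational $q>0$.*

**Proof** Let $Z=\bigcup_i\{g_i=0\}$, and form $\varphi_{q,\varepsilon}$ with the unperturbed $f$. Since $\theta'$ is Lipschitz, $\nabla\varphi_{q,\varepsilon}$ is locally Lipschitz. Hence $-\nabla\varphi_{q,\varepsilon}(Z)$ is a null set. Take $a$ outside the union of these sets over all rational $q,\varepsilon>0$.

Now consider the perturbed problem. Let $\varepsilon$ be so small that $f^*+\kappa\varepsilon$ is less than both $f^\circ$ and the infimum of the objective on $S\cap\partial X$. By (1.3), any $x\in G[SP]\cap S$ lies in $\operatorname{int}(X)$ and outside $S^\circ$. Thus $x\in Z$ and $\nabla\varphi_{q,\varepsilon}(x)+a=0$. For rational $q,\varepsilon$ this contradicts the choice of $a$. $\square$

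We next ask how large $q$ must be when $\varepsilon$ is small.

**Definition 1.1** *The feasibility threshold is*

$$Q(\varepsilon)=\inf\{\bar q>0\mid G[SP]\subset S^\circ\text{ for all }q>\bar q\}.$$

*The least exact penalty parameter of (0.1) and the inner modulus are*

$$q_0=\inf\{q>0\mid\varphi_q\geqslant f^*\text{ on }X\},\qquad L=\limsup_{t\downarrow0}\frac{v(-t)-f^*}{t^k}.$$

The numbers $q_0$ and $L$ are both finite if and only if

$$|v(t)-f^*|=O(|t|^k)\qquad\text{as }t\to0. \tag{1.7}$$

Indeed, for $t<0$ this is the definition of $L<\infty$. If $q_0<\infty$, then $v(t)\geqslant f^*-mq_0t^k$ for $t\geqslant0$. Conversely, (1.7) and the boundedness of $f$ give a constant $C$ with $v(t)\geqslant f^*-Ct^k$ for all $t\geqslant0$. Since $f(x)\geqslant v(g(x))$, this yields $q_0\leqslant C$.

From now on let $s=1/(1-k)$.

**Lemma 1.1** *If $q>q_0$ and $x\in X\setminus S^\circ$, then*

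$$\varphi_{q,\varepsilon}(x)\geqslant f^*+\eta\,\big(1-(q_0/q)^s\big)^{1/s}.$$

**Proof** Put $c=(q^s-q_0^s)^{1/s}$. Since $1/s+k=1$, Hölder's inequality gives

$$q_0u^k+cz^k\leqslant q(u+z)^k\qquad(u,z\geqslant0), \tag{1.8}$$

with equality when $u=z(q_0/c)^s$. The set $I=\{i\mid g_i(x)\geqslant0\}$ is nonempty, and $f(x)\geqslant f^*-q_0\sum_{i\in I}g_i(x)^k$. By (1.1) and (1.8),

$$\varphi_{q,\varepsilon}(x)-f^*\geqslant\sum_{i\in I}\Big(q\big(g_i(x)+k\delta/2\big)^k-q_0\,g_i(x)^k\Big)\geqslant c\,(k\delta/2)^k=\frac{c\,\eta}{q}.\qquad\square$$

When (1.7) holds, let $\hat q$ be the infimum of those $q>q_0$ for which

$$\big(1-(q_0/q)^s\big)^{1/s}>\min_{0\leqslant\sigma\leqslant1}\Big\{\frac{L\sigma^k}{\kappa q}+m(1-\sigma)^2\Big\}. \tag{1.9}$$

The left side is nondecreasing in $q$ and the right side is nonincreasing, so (1.9) holds for every $q>\hat q$. The choice $\sigma=1$ shows that

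$$q_0\leqslant\hat q\leqslant\big(q_0^s+(L/\kappa)^s\big)^{1/s}. \tag{1.10}$$

**Theorem 1.3** *(i) If $q<q_0$, then $G[SP]\cap S=\emptyset$ for all sufficiently small $\varepsilon$.*

*(ii) Suppose that (1.7) holds and $q_1>\hat q$. Then there are $\varepsilon_1,c>0$ such that*

$$g(x)\leqslant-c\,\delta\qquad\text{whenever }q\geqslant q_1,\ 0<\varepsilon\leqslant\varepsilon_1\text{ and }x\in G[SP].$$

*Consequently,*

$$q_0\leqslant\liminf_{\varepsilon\downarrow0}Q(\varepsilon)\leqslant\limsup_{\varepsilon\downarrow0}Q(\varepsilon)\leqslant\hat q,$$

*and $Q(\varepsilon)\to q_0$ if $L=0$.*

*(iii) For every $m\geqslant1$, $A>0$ and $B\geqslant0$, there is a $C^\infty$ problem in one variable with $q_0=A$, $L=B$ and $\lim_{\varepsilon\downarrow0}Q(\varepsilon)=\hat q$.*

**Proof** (i) There is $y\in X$ with $\varphi_q(y)<f^*$. By (1.2), $\varphi_{q,\varepsilon}(y)<f^*$ for small $\varepsilon$, whereas $\varphi_{q,\varepsilon}\geqslant f^*$ on $S$.

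(ii) By (1.9) there are $\sigma\in(0,1]$ and $L'>L$ such that

$$\gamma:=\frac{L'\sigma^k}{\kappa q_1}+m(1-\sigma)^2<\big(1-(q_0/q_1)^s\big)^{1/s}\leqslant1.$$

Choose $t_0>0$ such that $v(-t)\leqslant f^*+L't^k$ for $0<t\leqslant t_0$, and put $\varepsilon_1=mq_1t_0^k$.

If $q\geqslant q_1$ and $\varepsilon\leqslant\varepsilon_1$, then $\delta\leqslant t_0$. Comparing $x\in G[SP]$ with a point that attains $v(-\sigma\delta)$, we find

$$\varphi_{q,\varepsilon}(x)\leqslant f^*+L'\sigma^k\delta^k+m\eta(1-\sigma)^2\leqslant f^*+\gamma\eta.$$

Lemma 1.1 forces $x\in S^\circ$, and (1.4) gives the claim with $c=1-\sqrt\gamma$. The statements about $Q$ follow from this, (i) and (1.10).

(iii) Let $X=[-1,1]$, $h(x)=e^{-1/x^2}$ for $x\neq0$, and $h(0)=0$. Define

$$
\begin{aligned}
&f=Bh^k,&&g_1=\cdots=g_m=-h&&\text{for }x\leqslant0,\\
&f=-Ah^k,&&g_1=h,\quad g_2=\cdots=g_m=-h^{1/2}&&\text{for }x>0.
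\end{aligned}
$$

These functions are $C^\infty$. We have $S=[-1,0]$, $f^*=0$, $q_0=A$ and $L=B$. By (ii), it suffices to show that each $q\in(A,\hat q)$ gives infeasible minimizers for all small $\varepsilon$.

Since $A>0$, the left side of (1.9) is strictly increasing in $q$. For $q\in(A,\hat q)$ it is therefore strictly smaller than the right side.

For $x\in S$ put $\sigma=h(x)/\delta$. Then

$$\frac{\varphi_{q,\varepsilon}(x)}{\eta}=\frac{B\sigma^k}{\kappa q}+m\theta(-\sigma),$$

which is at least the right side of (1.9).

Now let $u=\frac k2A^s/(q^s-A^s)$. For small $\varepsilon$ there is $y\in(0,1]$ with $h(y)=u\delta$, and $g_i(y)=-(u\delta)^{1/2}\leqslant-\delta$ for $i\geqslant2$. By the equality case of (1.8), $\varphi_{q,\varepsilon}(y)/\eta$ equals the left side of (1.9). Hence $G[SP]\cap S=\emptyset$. $\square$

This gives a two-sided counterpart of the equivalence between calmness and exact penalization [2, 3].

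**Corollary 1.2** *Condition (1.7) holds if and only if there are $q,c>0$ such that, for all sufficiently small $\varepsilon$, every $x\in G[SP]$ satisfies $g(x)\leqslant-c\delta$.*

**Proof** One direction is Theorem 1.3(ii). For the other, Theorem 1.3(i) gives $q_0\leqslant q$. By (1.3), $v(-c\delta)\leqslant f(x)\leqslant f^*+\kappa qm\delta^k$ for all small $\delta$, so $L<\infty$. $\square$

**Remark 1.1** Suppose that the data are $C^1$ and that the Mangasarian–Fromovitz condition holds at one point of $G[P]\cap\operatorname{int}(X)$. Moving from that point in a strictly feasible direction gives $v(-t)-f^*=O(t)$, so $L=0$. Every $q>q_0$ then yields strictly feasible minimizers for small $\varepsilon$. The threshold constructed in [1] is at least $2^{1-k}q_0$.

We now show that (1.7) can fail only rarely. Let $b_0=\min_Xg$ and $D=\max_Xf-\min_Xf$. For a *level* $b\geqslant b_0$, let $[P_b]$ and $[SP_b]$ be the problems obtained by replacing every $g_i$ with $g_i-b$. The value function of $[P_b]$ is $t\mapsto v(b+t)$. We write $Q_b(\varepsilon)$ and $q_0(b)$ for the corresponding quantities, and $\mathcal H^k$ for the $k$-dimensional Hausdorff measure, defined by sums of $k$-th powers of diameters.

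**Lemma 1.2** *(Cf. [9, 10]) Let $\mu$ be a Borel measure on $\mathbb R$ of total mass at most $D$, let $\lambda>0$, and put*

$$\Lambda(b)=\limsup_{t\downarrow0}\,t^{-k}\mu([b-t,b+t]).$$

*(i) We have $\mathcal H^k(\{\Lambda>\lambda\})\leqslant10^kD/\lambda$.*

*(ii) The set of $b$ such that $\mu([b,b+t])\geqslant\lambda t$ for some $t>0$ has outer Lebesgue measure at most $D/\lambda$. The same holds with $[b-t,b]$ in place of $[b,b+t]$.*

**Proof** (i) Given $\rho>0$, each point of the set is the center of a closed interval of radius $t<\rho$ and mass greater than $\lambda t^k$. By the Vitali covering lemma, a disjoint subfamily, with radii $t_j$, covers the set after fivefold enlargement. We have $\sum_j(10t_j)^k\leqslant10^kD/\lambda$. Let $\rho\to0$.

(ii) Let $0<\lambda'<\lambda$. Apart from the countably many atoms of $\mu$, the set is contained in

$$U=\bigcup_{t>0}\{b\mid\mu((b,b+t))>\lambda't\}.$$

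Each set in this union is open, so finitely many values of $t$ suffice to cover a compact set $K\subset U$.

Starting at $\min K$, repeatedly take the least point $b$ of $K$ not yet covered, and add the interval $[b,b+t)$ for one of these values of $t$ that works at $b$. This covers $K$ by finitely many disjoint intervals of total length at most $D/\lambda'$. Hence $U$ has measure at most $D/\lambda'$. Let $\lambda'\to\lambda$. The last assertion follows by reflection. $\square$

**Theorem 1.4** *Let $f,g_1,\ldots,g_m$ be arbitrary continuous functions on a nonempty compact set $X$, and consider the levels $b\geqslant b_0$.*

*(i) Outside a set of $\mathcal H^k$ measure zero, $[P_b]$ satisfies (1.7), and hence $\limsup_{\varepsilon\downarrow0}Q_b(\varepsilon)<\infty$.*

*(ii) Outside a set of $\sigma$-finite $\mathcal H^k$ measure, $\lim_{\varepsilon\downarrow0}Q_b(\varepsilon)=q_0(b)<\infty$.*

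*(iii) Suppose that $v$ is differentiable at $b>b_0$, as it is at almost every such level. Then $q_0(b)<\infty$. For each fixed $q>q_0(b)$ and all small $\varepsilon$, every $x\in G[SP_b]$ is strictly feasible, and*

$$f(x)-v(b)=\big(|v'(b)|+o(1)\big)\Big(\frac{\varepsilon}{qm}\Big)^{1/k}\qquad\text{as }\varepsilon\downarrow0.$$

*(iv) For $q>0$, let $E_q$ be the set of levels $b$ such that, for some $\varepsilon>0$ with $b-\delta\geqslant b_0$, some point of $G[SP_b]$ is not strictly feasible. The outer Lebesgue measure of $E_q$ is at most*

$$\Big(1+\frac2k\Big)\Big(\frac Dq\Big)^{1/k}\leqslant\Big(\frac{3D}{q}\Big)^{1/k}.$$

**Proof** Let $\mu$ be the measure concentrated on $(b_0,\infty)$ with $\mu((a,a'])=v(a)-v(a')$ for $b_0\leqslant a<a'$. Its mass is at most $D$.

(i) and (ii). By Lemma 1.2(i), the set $\{\Lambda=\infty\}$ has $\mathcal H^k$ measure zero, and $\{\Lambda>0\}$ has $\sigma$-finite $\mathcal H^k$ measure. If $b>b_0$ and $\Lambda(b)<\infty$, then $[P_b]$ satisfies (1.7), with $L\leqslant\Lambda(b)$. Apply Theorem 1.3(ii).

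(iii) Here (1.7) holds with $L=0$, so Theorem 1.3(ii) gives strict feasibility. Moreover,

$$\gamma:=\frac{v(b-\delta)-v(b)}{\eta}=O(\delta^{1-k})\longrightarrow0.$$

By Proposition 1.1,

$$v\big(b-(1-\sqrt\gamma)\delta\big)\leqslant f(x)\leqslant v(b-\delta).$$

Both bounds equal $v(b)+(|v'(b)|+o(1))\delta$.

(iv) Let $b\in E_q$. Take a corresponding $\varepsilon$ and a point $x\in G[SP_b]$ with $u:=g(x)-b\geqslant0$. Put $z=u+k\delta/2>0$. By (1.1) and Proposition 1.1, $v(b+u)+qz^k\leqslant v(b-\delta)$. Thus

$$qz^k\leqslant\mu((b-\delta,b+u])\leqslant D.$$

It follows that $D>0$ and $z\leqslant\ell:=(D/q)^{1/k}$. Therefore $qz^k\geqslant q\ell^{k-1}z=Dz/\ell$, and

$$\mu((b-\delta,b])+\mu((b,b+u])\geqslant\frac{kD}{2\ell}\,\delta+\frac D\ell\,u.$$

So either $\mu([b-\delta,b])\geqslant\frac{kD}{2\ell}\delta$, or $u>0$ and $\mu([b,b+u])\geqslant\frac D\ell u$. By Lemma 1.2(ii), these alternatives hold on sets of outer measure at most $2\ell/k$ and $\ell$, respectively. Finally, $(1+2/k)^k\leqslant3$ by Bernoulli's inequality. $\square$

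To see that these estimates are sharp for smooth data too, we realize an arbitrary monotone function as a value function.

**Lemma 1.3** *Let $n>r\geqslant1$ be integers, let $X=[0,1]^n$, and let $w:[\alpha,\beta]\to\mathbb R$ be nonincreasing and right-continuous. There are $f,g\in C^r(\mathbb R^n)$, with $\alpha\leqslant g\leqslant\beta$ and $w(\beta)\leqslant f\leqslant w(\alpha)$ on $X$, such that*

$$\min\{f(x)\mid x\in X,\ g(x)\leqslant b\}=w(b)\qquad(\alpha\leqslant b\leqslant\beta).$$

*For each such $b$, the minimum is attained at a point where $g=b$ and all derivatives of $f$ and $g$ of orders $1,\ldots,r$ vanish.*

**Proof** Put $w(\alpha-)=w(\alpha)$ and consider the completed graph

$$\Gamma=\{(b,y)\mid\alpha\leqslant b\leqslant\beta,\ w(b)\leqslant y\leqslant w(b-)\}.$$

Parametrizing $\Gamma$ by $b-y$ and rescaling gives a Lipschitz map $\psi=(\psi_1,\psi_2)$ from $[0,1]$ onto $\Gamma$, with $\psi_1$ nondecreasing and $\psi_2$ nonincreasing.

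Divide $[0,1]$ repeatedly into $2^n$ equal closed intervals. To an interval $J=[\tau,\tau']$ of generation $j$ attach the vector $c_J=(\psi_1(\tau'),\psi_2(\tau))$. If $J'$ is a child of $J$, then, with inequalities between vectors read componentwise,

$$c_J\geqslant c_{J'}\geqslant\psi(t)\quad(t\in J'),\qquad\|c_J-c_{J'}\|\leqslant C2^{-nj}. \tag{1.11}$$

Since $n>r$, we can choose $\rho\in(0,1/2)$ with $2^n\rho^r>1$. To each $J$ of generation $j$ we attach a closed cube $K_J$ of side $\rho^j$, starting with $K_{[0,1]}=X$. Given $K_J$, cut it into $2^n$ equal subcubes, and center the cube of one child in each.

Let $\chi_{J'}:\mathbb R^n\to[0,1]$ be a $C^\infty$ function that equals $1$ on $K_{J'}$ and is supported in the interior of the corresponding subcube. We take all these functions to be scaled translates of a single function. Define

$$(g,f)=c_{[0,1]}+\sum_J\ \sum_{J'\text{ child of }J}(c_{J'}-c_J)\,\chi_{J'}.$$

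The terms of one generation have disjoint supports. By (1.11), their sum has $C^r$ norm $O((2^n\rho^r)^{-j})$. Hence the series converges in $C^r$.

Suppose that $x$ lies in an infinite nested sequence of cubes $K_J$. Then the series telescopes to $(g(x),f(x))=\psi(t)$, where $t$ is the common point of the intervals $J$. Every point of $\Gamma$ is obtained in this way. Each term of the series is constant near such an $x$, so the derivatives of orders $1,\ldots,r$ vanish at $x$.

Any other $x\in X$ lies in a last cube $K_J$. Then $(g(x),f(x))$ lies on the segment from $c_J$ to $c_{J'}$ for some child $J'$.

By (1.11), in all cases $(g(x),f(x))$ is at most $(\beta,w(\alpha))$ and at least some $(b',y)\in\Gamma$. So $g(x)\leqslant b$ implies $f(x)\geqslant y\geqslant w(b')\geqslant w(b)$. Since $(b,w(b))\in\Gamma$, the lemma follows. $\square$

**Theorem 1.5** *Let $n>r\geqslant1$ be integers, $m=1$ and $X=[0,1]^n$.*

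*(i) For every $E\subset(0,1)$ with $\mathcal H^k(E)=0$, there are $f,g\in C^r(\mathbb R^n)$ with the following properties. At every level in $(0,1)$ we have $f^\circ=f^*$. Yet for every $b\in E$ and every $q>0$, all points of $G[SP_b]$ are infeasible when $\varepsilon$ is sufficiently small.*

*(ii) For any $D,q>0$, there are $f,g\in C^r(\mathbb R^n)$ with $\max_Xf-\min_Xf=D$ such that $E_q$ contains an interval of length $(D/q)^{1/k}$.*

**Proof** (i) For each $j\geqslant1$, cover $E$ by intervals $(a_{jl},a_{jl}+h_{jl})\subset(0,1)$ with $\sum_lh_{jl}^k\leqslant4^{-j}$. Spread the mass $2^jh_{jl}^k$ uniformly over $(a_{jl}+h_{jl},a_{jl}+2h_{jl})$, and let $\mu$ be the sum of these measures. It is finite and has no atoms.

Apply Lemma 1.3 to the continuous function $w(b)=-\mu([0,b])$ on $[0,3]$. Continuity gives $f^\circ=f^*$ at every level in $(0,1)$. If $b\in E$, then for each $j$ there is $h=h_{jl}$ with

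$$v(b)-v(b+2h)\geqslant2^jh^k.$$

Hence $q_0(b)\geqslant2^{j-k}$ for all $j$, so $q_0(b)=\infty$. Apply Theorem 1.3(i).

(ii) Put $\ell=(D/q)^{1/k}$, and apply Lemma 1.3 with $w=D$ on $[-2\ell,0)$ and $w(0)=0$. For $-\ell<b<0$ we have $q_0(b)\geqslant D/|b|^k>q$. Thus $b\in E_q$ by Theorem 1.3(i). $\square$

**Remark 1.2** As in [1], all results concern global minimizers of $[SP]$; nothing is claimed about its local minimizers. Theorem 1.1 leaves the borderline value $\varepsilon=\varepsilon_c>0$ undecided.

## 2 Algorithm and examples

The algorithm of [1] stops at preset values of $q$ and $\varepsilon$ and does not certify the accuracy of its output. By (1.3), a feasibility test provides such a certificate. We combine this test with the rule of [5], which raises the penalty parameter only when the test fails.

**Algorithm (FP):**

**Step 1.** Choose a tolerance $\tau\geqslant0$ and parameters $q_1,\varepsilon_1>0$. Let $j=1$.

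**Step 2.** Find a global minimizer $x_j$ of $\varphi_{q_j,\varepsilon_j}$ on $X$.

**Step 3.** If $g(x_j)\geqslant0$, reject $x_j$ and set $(q_{j+1},\varepsilon_{j+1})=(2q_j,\varepsilon_j)$. Otherwise accept $x_j$; stop if $\kappa\varepsilon_j\leqslant\tau$, and if not, set $(q_{j+1},\varepsilon_{j+1})=(q_j,\varepsilon_j/10)$. Increase $j$ by one and return to Step 2.

**Proposition 2.1** *Every accepted $x_j$ is strictly feasible and satisfies $0\leqslant f(x_j)-f^*\leqslant\kappa\varepsilon_j$. If $f^\circ=f^*$ and $\tau>0$, the algorithm stops. If (1.7) holds, only finitely many iterates are rejected, even when $\tau=0$.*

**Proof** The first statement follows from (1.3). If $f^\circ=f^*$, Corollary 1.1 excludes an infinite run of consecutive rejections. So either the algorithm stops, or infinitely many iterates are accepted and $\varepsilon_j\to0$. The latter is impossible when $\tau>0$.

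Condition (1.7) implies $f^\circ=f^*$, so $\varepsilon_j\to0$ if the algorithm does not stop. By Theorem 1.3(ii), for large $j$ a rejection can occur only while $q_j<\hat q+1$. Each rejection doubles $q_j$, so there are finitely many. $\square$

Both examples below are worked out analytically. The first shows that the hypotheses of [1] do not give a threshold independent of $\varepsilon$.

**Example 2.1** Let $N$ be an integer with $kN>1$, and consider

$$
\begin{aligned}
\min\quad & f(x)=x_1^2+x_2^2,\\
\text{s.t.}\quad & g_1(x)=x_2-x_1^{2N}\leqslant0,\\
& g_2(x)=-2x_2-x_1^{2N}\leqslant0,\\
& x\in[-1,1]^2.
\end{aligned}
$$

The origin is the only global minimizer. It satisfies the second-order sufficient condition with zero multipliers, and $\operatorname{cl}(S^\circ)=S$. We show that $Q(\varepsilon)$ has exact order $\varepsilon^{1-kN}$ as $\varepsilon\downarrow0$. Recall that here $q=\varepsilon/(2\delta^k)$ and $\eta=\kappa\varepsilon/2$.

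If $\delta<\eta^N\leqslant1$, then $v(-\delta)\leqslant\delta^{1/N}<\eta$, whereas $\varphi_{q,\varepsilon}\geqslant\eta$ outside $S^\circ$. By Proposition 1.1, $G[SP]\subset S^\circ$. This gives $Q(\varepsilon)=O(\varepsilon^{1-kN})$.

For the lower bound, note that $\theta(t)+\theta(-2t)$ has value $2$ and derivative $-2$ at $t=0$. Choose $t>0$ and $\gamma>0$ with $\theta(t)+\theta(-2t)=2-2\gamma$. Then choose $C>0$ with $2\theta(-3\cdot2^N/C)>2-\gamma$, and take $q$ such that $\delta=C\eta^N$. For small $\varepsilon$,

$$\varphi_{q,\varepsilon}(0,t\delta)=t^2\delta^2+(2-2\gamma)\eta<(2-\gamma)\eta.$$

A feasible $x\in G[SP]$ would satisfy $x_1^2\leqslant2\eta$ by (1.3). Then $g_i(x)\geqslant-3x_1^{2N}\geqslant-3(2\eta)^N$ for $i=1,2$, so $\varphi_{q,\varepsilon}(x)>(2-\gamma)\eta$. This is a contradiction. Hence $Q(\varepsilon)\geqslant\varepsilon/(2C^k\eta^{kN})$, which has the asserted order.

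The second example shows that our results apply where the usual regularity conditions fail on a whole interval of levels.

**Example 2.2** Apply Lemma 1.3 with $r=2$, $n=3$ and $w(b)=-b$ on $[0,1]$. For every $b\in(0,1)$, the resulting $C^2$ problem $[P_b]$ has a global minimizer at which the constraint is active and the gradients and Hessians of $f$ and $g$ vanish. Both the second-order sufficient condition and the Mangasarian–Fromovitz condition fail there.

Nevertheless, $v'(b)=-1$ and

$$q_0(b)=\sup_{0<t\leqslant1-b}t^{1-k}=(1-b)^{1-k}.$$

By Theorem 1.4(iii), for each $q>(1-b)^{1-k}$ and all small $\varepsilon$, the global minimizers of $[SP_b]$ are strictly feasible, with error $(1+o(1))(\varepsilon/q)^{1/k}$. By Theorem 1.3(i), for each $q<(1-b)^{1-k}$ and all small $\varepsilon$, they are infeasible.
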